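# Domain-Agnostic Augmentation Is Mixup: A Classification and the Optimal Mixing Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning on an unfamiliar domain needs an augmentation that uses no domain knowledge. Verma et al. (2021) proposed Mixup-noise, compared it with Gaussian-noise, and left open whether some other mixing policy is better. We determine all the candidates and then find the best one in a minimax sense. Call an augmentation rule *domain-agnostic* if it commutes with rigid motions and with the deletion of features. It may otherwise depend on the dataset in any way. We prove that every such rule is a Mixup of the anchor with independent samples, possibly infinitely many, plus isotropic Gaussian-noise. The classification is stable: a rule that meets the definition up to $\eta$ in total variation is within $2\eta$ of a single mixing policy, on all datasets in all dimensions. We then compute the leading term of the worst-case spectral gap of every policy in which the anchor uniformly dominates. Only the part of the noise that is spread over infinitely many samples contributes. Mixup with finitely many samples has worst-case gap zero, and the optimal policy adds Gaussian noise with the covariance of the data.

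## 1 Introduction

A contrastive encoder is trained to agree on two random views of one sample, so the augmentation that produces the views decides what is learned. For images, good augmentations come from knowledge of images. For tables, graphs and hidden representations, such knowledge is often missing.

DACL (Verma et al., 2021) avoids the need for it by moving the anchor slightly towards another sample. Its authors conjectured that noise which reflects the data manifold gives better features. They supported this by comparing Mixup-noise with Gaussian-noise in binary classification. As next steps they named the multi-class setting, mixing more than two samples, and learning an optimal mixing policy.

To ask which domain-agnostic augmentation is best, one must first know which ones exist. The class looks very large, since a rule may use higher moments, estimate a density, or train a network on the data. We show that two symmetry requirements reduce it to one explicit family, generated by exactly the two noises that DACL compares. The family is small enough to optimize over.

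Our contributions are the following.

- We classify all domain-agnostic augmentation rules, with no assumption of linearity, continuity or finite moments. The classification is stable, with constant 2 (Theorem 1). One consequence is that no nontrivial rule of this kind can stay on the data manifold, even when the manifold is a circle.
- We give the corresponding classification for categorical tables, where Binary-Mixup takes the place of linear Mixup (Theorem 2).
- We find the exact leading constant of the worst-case spectral gap of a mixing policy, and with it the optimal policy (Theorem 3). That policy has a dimension-free guarantee for any number of classes.
- We show that Mixup with finitely many samples, including DACL, has no such worst-case gap. This holds even for data that are almost as well connected as a Gaussian (Theorem 4).

## 2 Domain-Agnostic Augmentation: Problem Definition

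A *dataset* $P$ is the empirical distribution of a finite list of points in some $\mathbb R^d$. Listing every point twice therefore gives the same dataset. We write $\mu$ and $\Sigma$ for its mean and covariance. An *augmentation rule* $A$ assigns to every dataset $P$ and every anchor $x$ in it a probability distribution $A(P,x)$ on $\mathbb R^d$. A positive pair consists of two independent draws $x^+,x^{++}$ from $A(P,x)$.

We impose two requirements on a rule that knows nothing about the domain. First, it has no preferred origin or axes. Second, it cannot tell which features are relevant, so its treatment of some features does not depend on which others were recorded. A rigid motion followed by a deletion of coordinates is a map
$$T:\mathbb R^d\to\mathbb R^e,\qquad T(z)=Qz+c,\qquad QQ^\top=I_e. \tag{1}$$
We write $TP$ for the image of a distribution, and $d_{\rm TV}(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$.

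**Definition.** A rule is *$\eta$-agnostic* if
$$d_{\rm TV}\big(A(TP,Tx),\,TA(P,x)\big)\le\eta$$
for all $P$, $x$ and all maps (1). It is *domain-agnostic* if this holds with $\eta=0$.

Linear Mixup and centered Gaussian-noise are domain-agnostic. Cropping fails the first requirement. Interpolation towards a nearest neighbor fails the second; we return to such rules in Appendix A.

## 3 Classification of Domain-Agnostic Augmentations

Let $\Theta$ be the set of parameters $\theta=(a,b,\sigma,s)$ with $a\in\mathbb R$, $b\in\ell^2$ and $\sigma,s\ge0$. Only the multiset of nonzero entries of $b$ will matter, so we normalize $b_1\ge b_3\ge\dots\ge0\ge\dots\ge b_4\ge b_2$. Let $M_\theta(P,x)$ be the law of
$$x^+=\mu+a(x-\mu)+\sum_{j\ge1}b_j(X_j-\mu)+\sigma\Sigma^{1/2}G+sG'. \tag{2}$$
Here the *donors* $X_j\sim P$ and the standard Gaussian vectors $G,G'$ are independent, and the series converges in $L^2$. A *mixing policy* is a probability distribution $\pi$ on $\Theta$. The rule $M_\pi$ draws $\theta\sim\pi$, afresh for each view, and applies (2). The formula makes sense for every $x$ and every $P$ with finite second moments.

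DACL is the policy $a=\lambda$, $b_1=1-\lambda$, with $\lambda$ uniform on an interval ending at 1 and all other parameters zero. Gaussian-noise is $\theta=(1,0,0,s)$. The term $\sigma\Sigma^{1/2}G$ is itself a form of Mixup. It is the limit of $k$ donors with weights $\sigma/\sqrt k$, and on a dataset $x_1,\dots,x_n$ it can be sampled as
$$\frac{\sigma}{\sqrt n}\sum_{i=1}^n g_i\,(x_i-\mu),\qquad g_i\ \text{i.i.d. }\mathcal N(0,1).$$
We call it *diffuse Mixup*.

**Theorem 1.**

1. *A rule is domain-agnostic if and only if it equals $M_\pi$ for some mixing policy $\pi$. The policy is unique.*
2. *If $A$ is $\eta$-agnostic, there is one policy $\pi$ such that $d_{\rm TV}(A(P,x),M_\pi(P,x))\le2\eta$ for every dimension, dataset and anchor.*

The proofs of all results are in Appendix B. The main idea is that every dataset is a projection of one large regular simplex, so the behavior of a rule on simplices determines it everywhere.

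Several features of (2) were not assumed. The view is linear in the samples, the donors are independent of the anchor, and the law of the weights does not depend on the data. Moreover, everything except $sG'$ commutes with all affine maps, although the definition says nothing about rescaling.

**Corollary 1.** *Let $A$ be domain-agnostic.*

1. *If its views always lie in the convex hull of the dataset, then*
$$x^+=ax+\sum_jb_jX_j+\Big(1-a-\sum_jb_j\Big)\mu,$$
*with random nonnegative coefficients whose law does not depend on the data.*
2. *If its views lie on the unit circle of $\mathbb R^2$ whenever the dataset does, then $A(P,x)=q\delta_x+(1-q)P$ for a constant $q$.*

The first part derives ordinary Mixup from symmetry. Applied to data with one-hot labels appended, it also forces inputs and labels to be mixed with the same weights, as in Zhang et al. (2018). The second part limits the manifold intuition behind DACL: a domain-agnostic rule that stays on the circle can only copy or resample.

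### 3.1 Other Forms of Mixup-Noise

Verma et al. also use Geometric-Mixup and Binary-Mixup. The former is linear Mixup of logarithms, so Theorem 1 covers it in logarithmic coordinates. The latter arises from the symmetry of categorical data.

A *table* is an empirical distribution on $\mathbb N^d$, and a table rule produces views in $\mathbb N^d$. A *recoding* is a map $z\mapsto(\varphi_1(z_{c_1}),\dots,\varphi_e(z_{c_e}))$, where the columns $c_1,\dots,c_e$ are distinct and the maps $\varphi_i:\mathbb N\to\mathbb N$ are arbitrary.

**Theorem 2.** *A table rule commutes with all recodings if and only if it has the following form. Draw nonnegative weights $(p_0,p_1,\dots)$ with sum at most 1 from a fixed law, and draw independent donors $X_j\sim P$. Then, independently for each column, keep the anchor's entry with probability $p_0$ and take the entry of $X_j$ with probability $p_j$. With the remaining probability, take the entry of a fresh donor used for that column only.*

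Binary-Mixup is $p=(\rho,1-\rho,0,\dots)$. The columnwise resampling of Yoon et al. (2020) is $p=(\rho,0,0,\dots)$, the analogue of diffuse Mixup.

## 4 Theoretical Analysis of Mixing Policies

By Theorem 1, choosing a domain-agnostic augmentation means choosing $\pi$. We compare policies at the population level, for distributions $P$ with invertible covariance and anchors $X\sim P$.

Guarantees for contrastive learning rest on the connectivity of the augmentation graph within a class (HaoChen et al., 2021). It is measured by the spectral gap
$$\gamma_\pi(P)=\inf_g\frac{\mathbb E\,(g(x^+)-g(x^{++}))^2}{2\operatorname{Var}g(x^+)}=\inf_g\frac{\mathbb E\operatorname{Var}(g(x^+)\mid X)}{\operatorname{Var}g(x^+)}.$$
If $P$ is a single cluster and the gap is near zero, some feature splits the cluster and is nevertheless shared by both views. The contrastive loss rewards that feature as much as a true class label.

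To quantify "a single cluster" without reference to units, let $\kappa(P)$ be the least $\kappa$ such that
$$\operatorname{Var}f(X)\le\kappa\,\mathbb E\big[\nabla f(X)^\top\Sigma\,\nabla f(X)\big] \tag{3}$$
for all bounded smooth $f$ with bounded gradient. Always $\kappa(P)\ge1$, with equality for Gaussians. For log-concave $P$ it is $O(\log d)$ by Klartag (2023), and $O(1)$ by the recent proof of the Kannan–Lovász–Simonovits conjecture (see Bizeul et al., 2026). The worst-case gap of a policy, over all dimensions, is
$$\Gamma_\pi(\kappa)=\inf\{\gamma_\pi(P):\kappa(P)\le\kappa\}.$$

A view should remain a view of its anchor. We call $\pi$ *anchored* if $a>\sup_j|b_j|$ almost surely. We call it *uniformly anchored* if, in addition, there are constants $\beta<1$ and $C<\infty$ with $\sup_j|b_j|\le\beta a$ and $\|b\|^2+\sigma^2\le Ca^2$ almost surely. Its *mixing level* is
$$t(\pi)=\mathbb E\,\frac{\|b\|^2+\sigma^2}{a^2}.$$
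This is the mean noise-to-signal ratio that mixing induces in every linear score $w^\top x$.

**Theorem 3.** *Every anchored policy satisfies*
$$\Gamma_\pi(\kappa)\ge\mathbb E\,\frac{\sigma^2}{\sigma^2+\kappa a^2}. \tag{4}$$
*Every uniformly anchored policy satisfies*
$$\lim_{\kappa\to\infty}\kappa\,\Gamma_\pi(\kappa)=\mathbb E\,\frac{\sigma^2}{a^2}. \tag{5}$$
*In particular, this limit is at most $t(\pi)$, with equality if and only if $b=0$ almost surely.*

Neither the donor weights $b$ nor the isotropic noise $s$ appears in (5). Both perturb the anchor, but neither improves the leading term of the guarantee. At mixing level $t$, the optimal policy is therefore purely diffuse:
$$x^+=x+\sqrt t\,\Sigma^{1/2}G. \tag{6}$$
For finitely many donors and no diffuse part, the failure does not require large $\kappa$.

**Theorem 4.** *Let $\pi$ be anchored. Suppose that, almost surely, $\sigma=0$ and only finitely many $b_j$ are nonzero. Then $\Gamma_\pi(\kappa)=0$ for every $\kappa>1$.*

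This covers DACL for any law of $\lambda$ on $(1/2,1]$, with or without added Gaussian-noise. The proof constructs features in which each sample carries a faint signature that survives mixing and can be read from the view. Appending independent blocks of these features to any data gives an encoder with nearly perfect alignment and nearly independent uniform coordinates. That encoder ignores the original data. Under (6), the same features have gap at least $t/(t+\kappa)$.

Finally, (6) has a multi-class guarantee. Let $\mathcal Kg(z)=\mathbb E[g(x^{++})\mid x^+=z]$ be the positive-pair operator. Its top eigenfunctions are the features sought by the spectral contrastive loss (HaoChen et al., 2021).

**Corollary 2.** *Let $P$ be a mixture of $k$ classes, each satisfying (3) with $\Sigma$ the covariance of $P$. Use the policy (6), put $\gamma=t/(t+\kappa)$, and let $\alpha$ be the Bayes error for predicting the class from one view. Then the spectral subspace of $\mathcal K$ for $(1-\gamma,1]$ has dimension at most $k$. A linear probe on it has error at most $5\alpha/\gamma$ on views.*

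For log-concave classes with a common covariance, $\kappa=O(1)$ by the result quoted after (3). The error is then $O(\alpha(1+1/t))$, regardless of the dimension, the number of classes and the conditioning of $\Sigma$.

## 5 Related Work

**Domain-agnostic self-supervised learning.** Besides DACL, proposals include i-Mix (Lee et al., 2021), learned perturbations (Tamkin et al., 2021) and feature corruption (Yoon et al., 2020; Bahri et al., 2022). The augmentation (6) is not new as a heuristic. Venkataramanan et al. (2023) mix whole batches, and Wang et al. (2019) add noise with the class covariance in supervised learning. General theories of augmentation (Dao et al., 2019; Chen et al., 2020) start from a given family of transformations. We know of no earlier classification of data-dependent augmentation rules, and no optimality theorem over all of them.

**Characterizations by equivariance.** The closest precedents for Theorem 1 concern deterministic statistics. Equivariance under all affine maps, including singular ones, essentially characterizes the mean and the covariance (Obenchain, 1971; Dudley, 2006; Virta, 2018). Lifting to a universal configuration is a familiar device in that setting. Gardner et al. (2013) classify projection-covariant operations on convex bodies. Theorem 1 treats rules whose output is a distribution, assumes only the maps (1), and is stable.

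The parameters $(b,\sigma)$ are those of Kallenberg's (1973) representation of processes with exchangeable increments. The parameter $s$ arises as in Schoenberg's theorem (see Diaconis and Freedman, 1987). Our coupling follows Hájek (1961). Theorem 2 reduces to Kingman's (1978) paintbox, through the labeling argument of Aldous (1985).

**Connectivity of augmentations.** Corollary 2 uses the spectral argument of HaoChen et al. (2021). The bound (4) follows from Theorem 1.1 of Klartag and Ordentlich (2024), and Chen et al. (2026) give related bounds for diffusion-based samplers. What is new in Theorem 3 is the matching upper bound for all uniformly anchored policies. Saunshi et al. (2022) show that loss-based guarantees can be vacuous when augmentations do not overlap. Chen et al. (2021) observe that a few bits shared by both views can suppress other features. Theorem 4 shows that finite Mixup can leave such a shared feature even when every coordinate is mixed.

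## 6 Discussion and Future Work

Under our definition, Mixup-noise and Gaussian-noise generate all domain-agnostic augmentations. Among uniformly anchored policies, diffuse Mixup is optimal to first order in $1/\kappa$.

The definition is a modeling choice. Methods that learn their perturbation from the data can escape (2), and Theorem 1 states the cost: a rule at distance $\delta$ from every mixing policy violates the symmetry by at least $\delta/2$. Theorems 3 and 4 concern populations, unrestricted encoders and specially constructed distributions. They do not say that DACL performs poorly on any benchmark, and we report no experiments. It remains open whether two-sample Mixup has a dimension-free gap on log-concave distributions.

# Appendix

## A Additional Discussion of the Definition

**On rules that use neighbors.** Rules such as SMOTE (Chawla et al., 2002) commute with rigid motions but not with feature deletion. The proof of Theorem 1 shows that irrelevant features can turn any such interpolating rule back into Mixup.

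**Proposition 1.** *Suppose that $A$ commutes with rigid motions and that its views lie in the convex hull of the dataset. Then there is one policy $\pi$ with the following property. For every $P$ and $x$, one can repeat the points of $P$ and append features to them so that the law of the original coordinates of the view is arbitrarily close to $M_\pi(P,x)$ in the weak topology.*

The proof is at the end of Appendix B.1.

## B Proofs

### B.1 Proof of Theorem 1

Put $v=\|b\|^2+\sigma^2$ and $|\theta|^2=a^2+v+s^2$. Give $\Theta$ the topology of coordinatewise convergence of $(a,v,s,b_1,b_2,\dots)$. The function $|\theta|$ is continuous, and the sets $\{|\theta|\le R\}$ are compact by Fatou's lemma. Thus $\Theta$ is locally compact and second countable. The normalization of $b$ gives $b_j^2\le2v/j$.

**Lemma 1.** *For fixed $P$ and $x$, the map $\theta\mapsto M_\theta(P,x)$ is weakly continuous.*

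*Proof.* Let $\phi$ be the characteristic function of $X_1-\mu$. Fix $\omega$ and put $q=\omega^\top\Sigma\omega$. The characteristic function of (2) at $\omega$ is
$$\exp\Big(i\omega^\top(\mu+a(x-\mu))-\tfrac12vq-\tfrac12s^2\|\omega\|^2\Big)\prod_j\phi(b_j\omega)e^{b_j^2q/2}.$$
Each factor of the product is $1+o(b_j^2)$ as $b_j\to0$. Since $\sum b_j^2\le v$ and $b_j^2\le2v/j$, the product converges uniformly on $\{|\theta|\le R\}$. ∎

We now read off parameters from the action of a rule $A$ on a simplex. Let $\mathcal S_N$ be uniform on the points $Ne_0,\dots,Ne_{N-1}$ of $\mathbb R^{2N}$. Draw $V\sim A(\mathcal S_N,Ne_0)$ and write $V=(Nw,\sqrt N\,w')$ with $w,w'\in\mathbb R^N$. Let $\bar w$ be the average of $w_1,\dots,w_{N-1}$, and define a random parameter $\theta_N$ by
$$a=w_0-\bar w,\qquad b_i=w_i-\bar w\quad(1\le i<N),\qquad\sigma=0,\qquad s=\|w'\|,$$
up to the reordering of $b$. Its law $\pi_N$ depends only on $A$ and $N$. Call $\theta$ *$N$-admissible* if $\sigma=0$ and $b$ consists of $N-1$ numbers with sum zero, padded with zeros.

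Fix $P$ and $x$. We let $N$ run through large factorials, so that $P$ is the empirical distribution of $N$ points and $N>\max(d,\|\Sigma\|)$. List these points as $\mu+y_0,\dots,\mu+y_{N-1}$, with $\mu+y_0=x$ and the others in uniformly random order. Let $\zeta_N$ be the first $d$ coordinates of an independent uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$. For admissible $\theta$ set
$$Z_N(\theta)=\mu+a(x-\mu)+\sum_{i=1}^{N-1}b_iy_i+s(I-\Sigma/N)^{1/2}\zeta_N.$$
Its law does not depend on the order of the $N-1$ weights.

**Lemma 2.** *If $A$ is $\eta$-agnostic, then $A(P,x)$ is within $\eta$ in total variation of the law of $Z_N(\theta_N)$, where $\theta_N$ is independent of the order and of $\zeta_N$.*

*Proof.* Let $Y$ be the matrix with columns $y_i$, so that $YY^\top=N\Sigma$. Let $O$ consist of the first $d$ rows of a Haar-distributed orthogonal $N\times N$ matrix. Put
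$$Q=\big[\,Y/N\ \ \ (I-\Sigma/N)^{1/2}O\,\big],\qquad T(z)=Qz+\mu.$$
Then $QQ^\top=I$, $T\mathcal S_N=P$ and $T(Ne_0)=x$. So for each order and each $O$, the law of $TV$ is within $\eta$ of $A(P,x)$. The same holds after averaging over the order and $O$. Since $\sum_{i\ge0}y_i=0$,
$$TV=\mu+\sum_{i\ge0}(w_i-\bar w)y_i+(I-\Sigma/N)^{1/2}\sqrt N\,Ow'.$$
Given $V$, the vector $\sqrt N\,Ow'$ has the law of $\|w'\|\zeta_N$. ∎

**Lemma 3.** *There are numbers $\epsilon_N\to0$, depending only on $P$ and $x$, such that for every $N$-admissible $\theta$ one can couple $Z_N(\theta)$ with $x^+\sim M_\theta(P,x)$ so that $\mathbb E\|Z_N(\theta)-x^+\|^2\le\epsilon_N|\theta|^2$.*

*Proof.* Draw $N-1$ independent points from $P$. Alter as few of them as possible to obtain the multiset of the $N-1$ non-anchor points. The expected number of alterations is $O(\sqrt N)$, because $P$ has finite support. Apply one uniformly random permutation to both lists. This couples i.i.d. donors $X_i$ with the $y_i$ so that the differences $\Delta_i=y_i-(X_i-\mu)$ are exchangeable and $\mathbb E\|\Delta_1\|^2=O(N^{-1/2})$. As $\sum b_i=0$,
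$$\mathbb E\Big\|\sum_ib_i\Delta_i\Big\|^2=\|b\|^2\big(\mathbb E\|\Delta_1\|^2-\mathbb E\langle\Delta_1,\Delta_2\rangle\big)\le2\|b\|^2\,\mathbb E\|\Delta_1\|^2.$$
Finally, realize the point on the sphere by normalizing a standard Gaussian vector whose first $d$ coordinates are $G'$. Then $(I-\Sigma/N)^{1/2}\zeta_N\to G'$ in $L^2$. ∎

The next lemma gives uniqueness and is used again in Appendix B.3. For $0<\varepsilon<1$, let $\xi=\sqrt{1-\varepsilon}\,G+\sqrt\varepsilon\,(E-1)$, where $G$ is standard normal and $E$ is an independent standard exponential.

**Lemma 4.** *Let $\xi_j$ be independent copies of $\xi$, let $c\in\ell^2$, and let $G_0$ be an independent standard normal. The law of $\sum c_j\xi_j+\tau G_0$ determines $\tau\ge0$ and the multiset of nonzero $c_j$.*

*Proof.* For $m\ge3$, its $m$-th cumulant is $\varepsilon^{m/2}(m-1)!\sum c_j^m$. These numbers give all moments of the compactly supported measure $\sum c_j^4\delta_{c_j}$, and hence the multiset. The variance then gives $\tau$. ∎

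*Proof of Theorem 1.* Applying a map (1) to (2) shows that every $M_\pi$ is domain-agnostic. The converse is the case $\eta=0$ of part 2. It remains to prove part 2 and uniqueness.

*The limit policy.* Pass to a subsequence of the factorials along which $\pi_N$ converges vaguely to a measure $\pi_0$, of mass $1-\delta$. This choice does not involve $P$ or $x$. Let $f:\mathbb R^d\to[0,1]$ be Lipschitz, and let $u:\Theta\to[0,1]$ be continuous with compact support. By Lemmas 3 and 1,
$$\liminf_N\mathbb Ef(Z_N(\theta_N))\ge\int u(\theta)\Big(\int f\,dM_\theta(P,x)\Big)\,d\pi_0(\theta).$$
Let $u\uparrow1$, apply Lemma 2, and approximate indicators by Lipschitz functions. For every Borel set $B$ we obtain
$$\int M_\theta(P,x)(B)\,d\pi_0(\theta)\le A(P,x)(B)+\eta.$$
Complete $\pi_0$ to a policy $\pi$ by placing mass $\delta$ anywhere. Then $d_{\rm TV}(A(P,x),M_\pi(P,x))\le\eta+\delta$.

*The lost mass satisfies $\delta\le\eta$.* Take $P$ uniform on $\{1,\dots,m\}\subset\mathbb R$ with $m\ge2$, and take $x=1$. If $|\theta|=1$, then
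$$M_\theta(P,x)(\{\mu\})\le1/m. \tag{7}$$
Indeed, if $\sigma$ or $s$ is positive, there are no atoms. If some $b_j\ne0$, condition on everything except $X_j$. In the remaining case $a\ne0$, so $x^+\ne\mu$.

Fix $R$. We claim that there is an $R'$ such that $\Pr(|Z_N(\theta)-\mu|\le R)\le2/m$ for all large $N$ and all $N$-admissible $\theta$ with $|\theta|>R'$. Otherwise there is a sequence of counterexamples with $N\to\infty$, $|\theta|\to\infty$ and $\theta/|\theta|\to\theta_*$, where $|\theta_*|=1$. Now
$$\frac{Z_N(\theta)-\mu}{|\theta|}=Z_N(\theta/|\theta|)-\mu,$$
and $Z_N(\theta/|\theta|)$ converges in law to $M_{\theta_*}(P,x)$ by Lemmas 3 and 1. The portmanteau theorem gives this limit an atom of mass at least $2/m$ at $\mu$, contradicting (7).

Since $\{|\theta|\le R'\}$ is compact, Lemma 2 yields
$$A(P,x)([\mu-R,\mu+R])\le\eta+\limsup_N\pi_N(|\theta|\le R')+\frac2m\le\eta+1-\delta+\frac2m.$$
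Letting $R\to\infty$ and then $m\to\infty$ gives $\delta\le\eta$.

*Uniqueness.* For fixed $\theta$ and $x$, the law (2) is continuous in $P$ for the quadratic Wasserstein distance; to see this, couple the donors one by one. Datasets containing $x$ are dense in that distance. So two policies that give the same rule agree for every $x$ and every $P$ with finite second moments.

Take three blocks of $m$ coordinates. Under $P$, let the first two blocks be zero and the third be i.i.d. copies of $\xi$. Let $x$ be one on the second block and zero elsewhere. Given $\theta$, the coordinates of the view are i.i.d. within each block, with the laws of
$$sG,\qquad a+sG,\qquad\sum_jb_j\xi_j+\sqrt{\sigma^2+s^2}\,G.$$
As $m\to\infty$, the three empirical distributions converge to these laws, which determine $\theta$ by Lemma 4. An injective Borel map between standard Borel spaces has a Borel inverse, so the law of $\theta$ is determined. ∎

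*Proof of Corollary 1.* For part 1, use the Bernoulli datasets on $\{0,1\}$ with rational means $p\in(0,1)$. For almost every $\theta$, all their views lie in $[0,1]$, so $\sigma=s=0$. Let $B^+_J$ and $B^-_J$ be the sums of the positive and negative parts of $b_1,\dots,b_J$. With positive probability, each of the first $J$ donor terms is minimal and the centered remainder is nonpositive. Hence
$$p+a(x-p)-pB_J^+-(1-p)B_J^-\ge0\qquad(x=0,1).$$
Taking $x=0$ and $p\to0$ gives $B_J^-=0$, and then $a+B_J^+\le1$. Taking $x=1$ and $p\to0$ gives $a\ge0$.

For part 2, the circle has measure zero, so $s=0$. The views of a dataset on $\{\pm e_1\}$ lie on both the circle and the first axis, hence in $\{\pm e_1\}$. By affine equivariance, the views of Bernoulli datasets lie in $\{0,1\}$, and the preceding argument applies. For a random anchor and fixed $\theta$, the view has mean $p$ and variance $(a^2+\|b\|^2)p(1-p)$. Therefore $a^2+\|b\|^2=1$. The coefficients are nonnegative with sum at most 1, so one of them equals 1. ∎

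*Proof of Proposition 1.* Here $w$ is a probability vector and $w'=0$, so $|\theta_N|$ is bounded. Along a subsequence, $\pi_N$ converges weakly to a policy $\pi$. By Lemmas 1 and 3, $Z_N(\theta_N)$ converges in law to $M_\pi(P,x)$.

Fix one matrix $Q$ as in Lemma 2 and complete it to an orthogonal matrix. This produces a rigid copy of $\mathcal S_N$ whose first $d$ coordinates form $P$. The first $d$ coordinates of its view have the law of $TV$. By rigid equivariance, $w_1,\dots,w_{N-1}$ are exchangeable, so this is the law of $Z_N(\theta_N)$. ∎

### B.2 Proof of Theorem 2

Rules of the stated form clearly commute with recodings. Conversely, consider the table with $d$ columns and rows $(i,\dots,i)$ for $0\le i<N$. Let $(I_1,\dots,I_d)$ be a view of row 0. The recoding that sends all values $\ge N$ to 0 and keeps the others fixes the table and the anchor. Hence $I_c<N$ almost surely.

Put $I_0=0$ and partition $\{0,\dots,d\}$ according to equality of the $I_c$. The laws of these partitions are consistent in $d$ and invariant under permutations of $1,\dots,d$. By a diagonal argument they converge, for every $d$, along a subsequence of the factorials. The limits define a random partition $\mathcal P$ of $\{0,1,\dots\}$ that is exchangeable on the positive integers.

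Given a table $P$ with anchor $x$, list it as $x_0=x,x_1,\dots,x_{N-1}$, with the last $N-1$ rows in uniformly random order. For $i<N$, let $\varphi_c(i)$ be the $c$-th entry of $x_i$. By equivariance, $A(P,x)$ is the law of the row whose $c$-th entry is copied from $x_{I_c}$. Given the $I_c$, the distinct nonzero indices select at most $d$ rows without replacement. As $N\to\infty$, these become independent draws from $P$. Thus $A$ copies the block of $\mathcal P$ containing 0 from the anchor, and each other block from its own independent donor.

Label the block of 0 by 0, and label the other blocks by independent uniform numbers in $(0,1)$. The labels of $1,2,\dots$ are exchangeable. By de Finetti's theorem, they are i.i.d. given a random measure on $[0,1]$. Let $p_0$ be its mass at 0 and let $p_1,p_2,\dots$ be the masses of its other atoms. Its non-atomic part produces singleton blocks. This is the stated form. ∎

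### B.3 Proof of Theorem 3

We start with the lower bound. The following lemma is due to Klartag and Ordentlich (2024); we include a short proof.

**Lemma 5.** *Let $X$ satisfy (3) for some positive definite matrix $\Sigma$, and let $Z=aX+\sigma\Sigma^{1/2}G$ with $\sigma>0$. For square-integrable $g(Z)$,*
$$\mathbb E\operatorname{Var}(g(Z)\mid X)\ge\frac{\sigma^2}{\sigma^2+\kappa a^2}\operatorname{Var}g(Z).$$

*Proof.* We may assume that $\Sigma=I$ and $g$ is bounded. Let $f(x)=\mathbb Eg(ax+\sigma G)$. Then $\nabla f(x)=(a/\sigma)\mathbb E[g(ax+\sigma G)G]$. Bessel's inequality gives $\|\nabla f(x)\|^2\le(a/\sigma)^2\operatorname{Var}(g(Z)\mid X=x)$. Now apply (3) to the first term of $\operatorname{Var}g(Z)=\operatorname{Var}f(X)+\mathbb E\operatorname{Var}(g(Z)\mid X)$. ∎

*Proof of (4).* The gap is one minus the squared maximal correlation of anchor and view. By the symmetry of maximal correlation, it also equals
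$$\inf_f\frac{\mathbb E\operatorname{Var}(f(X)\mid x^+)}{\operatorname{Var}f(X)}.$$
Revealing $\theta$, the donors and $G'$ can only decrease the numerator. What remains is the channel of Lemma 5. Apply that lemma, in the same symmetric form, and average over $\theta$. ∎

For the upper bound, we first show that the encoder may be assumed to know the mixing weights. For centered $P$ and anchored $\pi$, put
$$\vartheta=(b/a,\sigma/a),\qquad Z=X+\sum_j\frac{b_j}aX_j+\frac\sigma a\Sigma^{1/2}G.$$

**Lemma 6.** *Let $\kappa>1$ and $\kappa(P)\le\kappa$. Let $U$ be a centered variable of variance $u^2$, with $(X,U)$ independent of the augmentation randomness. If a measurable $g$ satisfies $\mathbb E(g(Z,\vartheta)-U)^2\le\epsilon^2$ with $0\le\epsilon<u$, then*
$$\Gamma_\pi(\kappa)\le\frac{\epsilon^2}{(u-\epsilon)^2}.$$

*Proof.* Poincaré constants are subadditive under independent sums, and that of the exponential law is 4. So the variable $\xi$ of Lemma 4 satisfies (3) with constant $1+3\varepsilon$, which is at most $\kappa$ for small $\varepsilon$. By tensorization, the law of $R\cdot(X,\xi_1,\dots,\xi_m)$ satisfies (3) with constant $\kappa$, for all $R>0$ and $m$.

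A view of this distribution, divided by $R$, is $(aZ,\Xi_1,\dots,\Xi_m)+(s/R)G'$. Given $\theta$, the $\Xi_i$ are i.i.d. with the law of $a\xi_0+\sum b_j\xi_j+\sigma G_0$. By Lemma 4, the infinite sequence $(\Xi_i)$ almost surely determines $\sigma$ and the multiset of nonzero weights. The largest weight is $a$, so it determines $(a,\vartheta)$.

Consequently $g(Z,\vartheta)$ is a measurable function of $(aZ,\Xi_1,\Xi_2,\dots)$. It is therefore an $L^2$ limit of bounded continuous functions of $(aZ,\Xi_1,\dots,\Xi_m)$. Fix such an approximation and let $R\to\infty$. For any $\epsilon'\in(\epsilon,u)$, we obtain a function $g'$ of the view with $\mathbb E(g'-U)^2\le\epsilon'^2$.

Given the anchor, the view is independent of $U$. So the mean conditional variance of $g'$ is at most $\epsilon'^2$, while its standard deviation is at least $u-\epsilon'$. ∎

From now on we normalize $a=1$, write $b_0=1$, and ignore $s$. The next lemma hides a scalar $U$ in many coordinates. Say that a random vector has *Poincaré constant at most $K$* if $\operatorname{Var}f\le K\,\mathbb E|\nabla f|^2$ for all Lipschitz $f$, where $|\nabla f|$ is the local Lipschitz constant. One can take $K=1$ for standard Gaussian vectors and $K=4$ for vectors of independent standard Laplace variables. An $L$-Lipschitz map multiplies $K$ by at most $L^2$.

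**Lemma 7.** *Let $W\in\mathbb R^n$ have i.i.d. symmetric coordinates of variance 1, and Poincaré constant at most $K$. Let $U$ be independent of $W$, centered and bounded, with Poincaré constant at most $\kappa_0$. Put $D=\operatorname{diag}((-1)^i)$ and*
$$X=W+U\,\frac{DW}{\max(\sqrt n,\|W\|)}. \tag{8}$$
*Then $X$ is centered and $\Sigma=(1+\nu)I$ with $0\le\nu\le\mathbb EU^2/n$. Its law satisfies*
$$\kappa(P)\le\kappa_0+K\big(1+\|U\|_\infty/\sqrt n\big)^2.$$

*Proof.* The two terms of (8) are centered and uncorrelated. By sign symmetry and exchangeability, the covariance of the second is a multiple of $I$, with trace at most $\mathbb EU^2$.

The vector $W/\max(\sqrt n,\|W\|)$ is the projection of $W/\sqrt n$ onto the unit ball. So $X$ is 1-Lipschitz in $U$ and $(1+\|U\|_\infty/\sqrt n)$-Lipschitz in $W$. Conclude using $\operatorname{Var}\le\mathbb E\operatorname{Var}_U+\mathbb E\operatorname{Var}_W$ and $\Sigma\succeq I$. ∎

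We write $(W^{(j)},U_j)$ for the variables that generate the anchor ($j=0$) and the donors ($j\ge1$).

*Proof of (5).* The lower bound follows from (4) by monotone convergence. For the upper bound we make $W$ sparse. Then $U_0$ is carried by a few large coordinates, at which the heavily weighted donors are usually zero.

*Step 1: construction.* Fix $B$ large enough that, with $r=B^{-3}$,
$$m_B:=1-2C/B^2-(e^r-1)>0.$$
Let $L>3B/(1-\beta)$. For a standard Laplace variable $\Lambda$, let the coordinates of $W$ have the law of
$$L\operatorname{sgn}(\Lambda)\min\{1,(|\Lambda|-\tau)_+/r\},$$
where $\tau\ge0$ is chosen to make the variance 1. Let $p$ be the probability that a coordinate equals $\pm L$. A coordinate is nonzero with probability $e^rp$, so
$$pL^2\le1\le e^rpL^2. \tag{9}$$
Let $U$ be $L^{3/2}$ times a standard normal clipped to $[-n^{1/4},n^{1/4}]$. For large even $n$, Lemma 7 gives
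$$\kappa(P)\le\kappa_L:=L^3+16L^2/r^2.$$

Choose a smooth odd function $\chi$, supported in $[-3B,3B]$, with $|\chi'|\le1$ and $\chi(z)=z$ on $[-B,B]$. Then $|\chi|\le2B$. Put
$$\psi(z)=\chi(|z|-L),\qquad h(z)=n^{-1/2}\sum_{i=1}^n(-1)^i\psi(z_i).$$
The function $h$ is 1-Lipschitz, and its Hessian has norm at most $\|\psi''\|_\infty/\sqrt n$.

*Step 2: the limit $n\to\infty$.* Condition on $\vartheta$. Up to an error of $L^2$ norm $O(\nu\sqrt n)=o(1)$, we have $Z=Z^0+\Delta$, where
$$Z^0=\sum_{j\ge0}b_jW^{(j)}+\sigma G,\qquad\Delta=\sum_{j\ge0}b_jU_j\frac{DW^{(j)}}{\max(\sqrt n,\|W^{(j)}\|)}.$$
The $U_j$ are independent and centered, and they multiply vectors of norm at most $|b_j|$. Hence $\mathbb E\|\Delta\|^4\le9L^6(1+C)^2$. Taylor's theorem gives, in $L^2$ and uniformly in $\vartheta$,
$$h(Z)=h(Z^0)+\sum_{j\ge0}b_jU_jc_{j,n}+o(1),\qquad c_{j,n}=\frac{\sum_i\psi'(Z^0_i)W_i^{(j)}}{\sqrt n\,\max(\sqrt n,\|W^{(j)}\|)}.$$

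Write $\omega_j=W_1^{(j)}$, $S=\sum_{j\ge1}b_j\omega_j+\sigma G_1$ and $\zeta=\omega_0+S$. We have $|c_{j,n}|\le1$, and the law of large numbers gives $c_{j,n}\to c_j:=\mathbb E[\psi'(\zeta)\omega_j]$. Since $n$ is even, $\mathbb Eh(Z^0)^2=\operatorname{Var}\psi(\zeta)$.

If $|\omega_0|=L$ and $|S|\le B$, then $\psi'(\zeta)\omega_0=L$. In all cases $\psi'(\zeta)\omega_0\ge-|\omega_0|$. Chebyshev's inequality gives $\Pr(|S|>B)\le C/B^2$. Together with (9), this yields
$$c_0\ge m_BpL,\qquad c_0^2\ge m_B^2e^{-r}p. \tag{10}$$
Take $g(Z,\vartheta)=h(Z)/c_0$. The $U_j$ are independent of $Z^0$ and of all the $c_{j,n}$, so the cross terms vanish. By bounded convergence,
$$\lim_n\mathbb E(g-U_0)^2=\epsilon_L^2:=\mathbb E_\vartheta\,\frac{\operatorname{Var}\psi(\zeta)+L^3\sum_{j\ge1}b_j^2c_j^2}{c_0^2}. \tag{11}$$

*Step 3: the donors' hidden variables are negligible.* Let $j\ge1$. If $\psi'(\zeta)\ne0$, then $|\zeta-b_j\omega_j|\ge(1-\beta)L-3B$. The latter event is independent of $\omega_j$, so
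$$|c_j|\le e^rpL\,\frac{1+C}{((1-\beta)L-3B)^2}.$$
By (10), $c_j/c_0=O(L^{-2})$ uniformly in $j$ and $\vartheta$. The second term of (11) is therefore $O(1/L)$.

*Step 4: only the diffuse noise remains.* Split according to whether $|\omega_0|$ equals $L$, lies in $(0,L)$, or is zero. This gives
$$\frac{\mathbb E\psi(\zeta)^2}p\le\mathbb E\min(S^2,4B^2)+4B^2(e^r-1)+4B^2e^rL^2\Pr(|S|\ge L-3B). \tag{12}$$
By Chebyshev's inequality, the right side is bounded uniformly in $\vartheta$ and in large $L$.

Fix $\vartheta$ and $J$. Write $S=H+H'+\sigma G_1$, where $H$ contains the donors $1\le j\le J$ and $H'$ has variance $v_J=\sum_{j>J}b_j^2$. We have $\Pr(H\ne0)\le Je^rp\to0$ as $L\to\infty$. Since $v_J\to0$ as $J\to\infty$, it follows that $S-\sigma G_1\to0$ in probability. So the first term of (12) has upper limit at most $\sigma^2$.

The event $|H|>\beta L$ requires two nonzero donors, so its probability is at most $(Je^rp)^2=O(L^{-4})$. Outside this event and for large $L$, the inequality $|S|\ge L-3B$ forces $|H'|$ or $|\sigma G_1|$ to exceed $(1-\beta)L/3$. Therefore
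$$\limsup_LL^2\Pr(|S|\ge L-3B)\le\frac{9v_J}{(1-\beta)^2}.$$
Letting $J\to\infty$ shows that the last term of (12) tends to zero. By (10), (11) and the reverse Fatou lemma,
$$\limsup_L\epsilon_L^2\le e^rm_B^{-2}\big(\mathbb E\sigma^2+4B^2(e^r-1)\big). \tag{13}$$

*Step 5: conclusion.* As $n\to\infty$, $\operatorname{Var}U\to L^3$. For large $L$, Lemma 6 thus gives
$$\Gamma_\pi(\kappa_L)\le\frac{\epsilon_L^2}{(L^{3/2}-\epsilon_L)^2}.$$
The numbers $\kappa_L$ cover all large reals, and $\kappa_L/L^3\to1$. Hence $\limsup_\kappa\kappa\Gamma_\pi(\kappa)$ is at most the right side of (13). As $B\to\infty$, this tends to $\mathbb E\sigma^2$, which is $\mathbb E[\sigma^2/a^2]$ before normalization. ∎

### B.4 Proof of Theorem 4

Fix $\kappa>1$. For small $r>0$, let $F$ be the continuous odd function that has slope 0 on $[-r,r]$ and on $\pm[1,1+r]$, and slope 1 elsewhere. Let $W_i=F(G_i)/\sqrt{\mathbb EF(G_1)^2}$, with $G_i$ independent standard normals. Then $W$ has Poincaré constant at most $K=1/\mathbb EF(G_1)^2$, which tends to 1 as $r\to0$. Each coordinate has exactly three atoms: one of mass $q_0$ at 0, and two of mass $q_1<q_0$ at points $\pm w$ with $w>0$.

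Let $U$ be uniform on $[-\sqrt{\kappa_0},\sqrt{\kappa_0}]$. It is a $\sqrt{\kappa_0}$-Lipschitz image of a standard normal. Choose $r$ and $\kappa_0>0$ with $K+\kappa_0<\kappa$. By Lemma 7, the law of (8) has $\kappa(P)\le\kappa$ for large $n$.

Condition on $\vartheta$, and renumber the donors with nonzero weights as $1,\dots,k$. For even $i$,
$$Z_i=\sum_{j=0}^kb_j(1+\delta_j)W_i^{(j)},\qquad\delta_j=\frac{U_j}{\max(\sqrt n,\|W^{(j)}\|)}.$$
Given all the $W^{(j)}$, the $\delta_j$ are independent and have densities. So almost surely, two even coordinates of $Z$ are equal exactly when their tuples $(W_i^{(0)},\dots,W_i^{(k)})$ are equal.

By the Glivenko–Cantelli theorem, the empirical frequencies of the tuples converge uniformly to their probabilities. The zero tuple has probability $q_0^{k+1}$. The $2k+2$ tuples with one entry $\pm w$ and all others zero have probability $q_1q_0^k$ each. Every other tuple has probability at most $q_1^2q_0^{k-1}<q_1q_0^k$. Hence, with probability tending to 1, the $2k+3$ most frequent values among the even coordinates of $Z$ are
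$$0\quad\text{and}\quad\pm b_j(1+\delta_j)w\qquad(0\le j\le k).$$
We have $|b_j|<b_0=1$ for $j\ge1$, and $|\delta_j|\le\sqrt{\kappa_0/n}$. So for large $n$, the largest of these values is $z_*=(1+\delta_0)w$.

Let $g(Z,\vartheta)$ be $\sqrt n\,(z_*/w-1)$, clipped to the range of $U$. Here $z_*$ is computed from $Z$ as the largest of the $2k+3$ most frequent values, with any fixed convention when this is ambiguous. Since $\|W^{(0)}\|/\sqrt n\to1$, we have $g-U_0\to0$ in probability for each $\vartheta$. Bounded convergence gives $\mathbb E(g-U_0)^2\to0$, whereas $\operatorname{Var}U_0=\kappa_0/3$ is fixed. By Lemma 6, $\Gamma_\pi(\kappa)=0$. ∎

### B.5 Proof of Corollary 2

The operator $\mathcal K$ is self-adjoint with spectrum in $[0,1]$, and $\langle g,(I-\mathcal K)g\rangle=\mathbb E\operatorname{Var}(g(x^+)\mid X)$. Suppose $g(x^+)$ has mean zero on each class. Applying Lemma 5 to each class gives $\langle g,(I-\mathcal K)g\rangle\ge\gamma\|g\|^2$. Such functions form a subspace of codimension at most $k$. Hence the spectral subspace for $(1-\gamma,1]$ has dimension at most $k$. Let $\Pi$ be the projection onto it.

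Let $y$ be the label, let $\hat y$ be the Bayes classifier on views, and put $g_c=\mathbf 1\{\hat y=c\}$. The view is independent of $y$ given $X$, so
$$\gamma\sum_c\|g_c-\Pi g_c\|^2\le\sum_c\mathbb E\operatorname{Var}(g_c\mid X,y)\le\sum_c\mathbb E\big(g_c-\mathbf 1\{y=c\}\big)^2=2\alpha.$$
Wherever the linear probe $\arg\max_c\Pi g_c$ differs from $\hat y$, we have $\sum_c(g_c-\Pi g_c)^2\ge1/2$. Its error is therefore at most $\alpha+4\alpha/\gamma\le5\alpha/\gamma$. ∎
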